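# Always-Feasible Task Allocation under No-Regret Learning: A Random-Leader Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fog nodes that share divisible tasks often learn their utilities only from feedback. We ask whether a fixed allocation and payment rule can lead all no-regret learners to the optimal welfare while keeping the allocation feasible in every round. We consider continuous mechanisms with compact convex message sets in which each payoff is concave in the node's own message. No deterministic mechanism of this kind succeeds, whatever the message dimension, even for one task and smooth, strongly concave valuations. A fixed finite lottery does not help if every node sends a single number. We then construct two mechanisms that succeed by drawing one node at random in each round. They require $K\ge3$ nodes and valuations with known Lipschitz and strong concavity constants. Along every sequence of play, the accumulated squared distance to the optimal allocation is at most a constant times the total regret. One of the mechanisms uses $K+9$ numbers per task, and at most two per node and task when $K\ge9$. For Lipschitz valuations that are merely concave, a small surcharge makes the long-run loss arbitrarily small.

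## I. Introduction

Fog computing places offloaded work on many small devices near the users. These devices belong to different owners and differ in speed, power consumption and capacity. An owner may not even know what a task is worth to it before performing it. A task management platform therefore faces selfish participants who learn as they go, using algorithms that the platform does not choose.

Cheng and Maghsudi [1] model this situation as a repeated game. Each node requests a fraction of each task, the tasks are divided in proportion to the requests, and every node runs a no-regret bandit algorithm. Their aim is an efficient steady state. Proportional division never assigns more than the whole of a task, however poorly the nodes have learned. Its equilibrium, however, can lose a quarter of the optimal welfare [2]. Other payment rules make the Nash equilibrium efficient, but no-regret play need not approach a Nash equilibrium.

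This leaves a basic question: *is there any rule that is feasible in every round and efficient under all no-regret learning?* The difficulty lies in feasibility. If tasks could be overbooked, one could serve every request and let prices balance demand on average. Once requests must be rationed, each node's share depends on the fluctuations of the others. We show that this obstacle is real, and that a single random draw removes it. Our contributions are the following.

- **Deterministic mechanisms fail.** Every deterministic, always-feasible mechanism that is continuous and concave, with compact convex message sets, admits no-regret play whose welfare loss grows linearly in time. This holds for one task, any $K\ge2$ and any message dimension (Theorem 1).
- **Scalar messages fail.** The same conclusion holds for mechanisms with a fixed finite lottery if each node sends one number. Here concavity can be replaced by strictly monotone shares and the existence of pure equilibria (Theorem 2).
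- **A random leader succeeds.** For $K\ge3$ and valuations with known Lipschitz and strong concavity constants, we give two always-feasible concave mechanisms in which every coarse correlated equilibrium is exactly optimal (Theorem 3). Valuations may be nonsmooth, non-monotone and non-additive across tasks, and nodes may have known capacity constraints. For $K\ge9$, two numbers per node and task suffice.
- **The guarantee is quantitative.** For smooth, increasing, strongly concave valuations with an interior optimum and no capacity constraints, the accumulated welfare loss is linear in the regret. Bandit learners with bounded noise then lose $\tilde O(\sqrt T)$ in $T$ rounds (Theorem 4 and Corollary 1). The reward functions of [1] meet these conditions.

The negative results concern exact efficiency. They give a positive loss for each mechanism, and we claim no lower bound that is uniform over mechanisms.

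**Section II** reviews earlier work, and **Section III** gives the model. **Section IV** defines the game and states the negative results. **Section V** presents the mechanisms and their guarantees. **Section VI** concludes, and **Section VII** contains the proofs.

## II. Related Work

Proportional allocation goes back to Kelly [3]. Johari and Tsitsiklis [2] show that its Nash equilibria attain $3/4$ of the optimal welfare. For coarse correlated equilibria, which describe no-regret play, Syrgkanis and Tardos [4] prove the fraction $2-\sqrt3$, and Caragiannis and Voudouris [5] improve it to $1/2$. Even-Dar *et al.* [6] prove convergence of averaged no-regret play in socially concave games, which is the framework adopted in [1]. Ben Mazziane *et al.* [7] prove convergence of particular algorithms under logarithmic utilities. In both cases the limit is a Nash equilibrium of the given game, which need not be optimal.

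A second line of work changes the rule. Maheswaran and Başar [8], Yang and Hajek [9], and Johari and Tsitsiklis [10] obtain efficient Nash equilibria with scalar bids. Caragiannis *et al.* [11] approach full efficiency at Nash equilibrium with uniform prices, and study learning by experiment. Theorem 2 shows that no payment rule with pure equilibria makes proportional shares exactly efficient under all no-regret learning.

The closest work is in implementation theory. Reichelstein and Reiter [12] study the message dimension needed for Nash implementation of competitive allocations. Healy and Mathevet [13] show that one-dimensional messages cannot implement them with contractive best responses, whereas additional dimensions can. Hart and Mas-Colell [14] study correlated equilibria and regret matching in market games, and [15] studies implementation in correlated equilibrium. These notions do not cover all play with small external regret, since a coarse correlated equilibrium may even use strictly dominated actions.

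Several ingredients below are classical. Prices quoted by other participants appear in Hurwicz [16] and Walker [17]. The use of regret to solve a zero-sum game is standard [18]. The leader is a random dictator [19], and the other nodes are served impartially in the sense of de Clippel *et al.* [20]. The two checksums are borrowed from error-detecting codes. The duality step in Theorem 1 is of the kind used by Hart and Schmeidler [21] and by Nadav and Roughgarden [22], and Theorem 2 uses Maskin's monotonicity argument [23]. No result of [1] is used in our proofs.

## III. System Model

There are $K$ fog nodes and $M$ divisible tasks. Node $k$ has a capacity set $A_k\subseteq[0,1]^M$, known to the platform. This set is nonempty, compact, convex and downward closed: $0\le a'\le a\in A_k$ implies $a'\in A_k$. An allocation $a=(a_1,\dots,a_K)$ is *feasible* if
$$a_k\in A_k\ \text{ for all }k,\qquad \sum_k a_k\le\mathbf 1 .$$
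Unassigned work goes to the cloud. Inequalities, minima and absolute values of vectors are taken coordinatewise, and $\|\cdot\|$ is the Euclidean norm.

Node $k$ has a valuation $V_k:[0,1]^M\to\mathbb R$, which the platform does not know. For $\mu\ge0$, let $\mathcal V_\mu$ be the class of functions $V$ such that
$$V(0)=0,\qquad |V(a)-V(a')|\le\|a-a'\|_1,\qquad V+\tfrac\mu2\|\cdot\|^2\ \text{is concave}.$$
Any other known Lipschitz constant reduces to this case by a change of monetary unit.

For example, the rewards of [1], net of a linear cost on the work performed, are
$$V_k(a_k)=\sum_m\Big[\rho_{k,m}\big(1-e^{-a_{k,m}/\rho_{k,m}}\big)-\kappa_{k,m}a_{k,m}\Big].\tag{1}$$
For $\kappa_{k,m}\in[0,1]$ and $\rho_{k,m}\in[\rho_{\min},\rho_{\max}]$, they lie in $\mathcal V_\mu$ with $\mu=e^{-1/\rho_{\min}}/\rho_{\max}$.

Let $a^*$ maximize the welfare $\sum_kV_k(a_k)$ over feasible allocations. It is unique if $\mu>0$. The *loss* of a feasible allocation is
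$$\Delta(a)=\sum_k\big[V_k(a_k^*)-V_k(a_k)\big].$$

## IV. Problem Formulation

### A. Task Allocation Game

**Definition 1 (Mechanism).** Node $k$ sends a message $x_k$ from a nonempty compact convex set $X_k\subset\mathbb R^{d_k}$. The platform then draws $\omega$ from a fixed distribution with finite support. It selects an allocation $a(x,\omega)$ and charges payments $\tau_k(x)$. Both are continuous in $x$, and $a(x,\omega)$ is feasible for every $x$ and $\omega$. The payoff of node $k$ is
$$u_k(x)=\mathbb E_\omega V_k\big(a_k(x,\omega)\big)-\tau_k(x).$$
The mechanism is *deterministic* if the allocation does not depend on $\omega$. It is *concave* on a class of valuations if $u_k$ is concave in $x_k$ whenever $V_k$ belongs to that class.

Concavity is what allows the nodes to use online convex optimization. The rule of [1] with an entry barrier $c>0$, namely $a_{k,m}=x_{k,m}/(c+\sum_jx_{j,m})$ with linear charges, is deterministic and is concave on increasing concave valuations.

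The same mechanism is used in rounds $t=1,\dots,T$, with independent draws and no memory. Write
$$g_k(y,x)=u_k(y,x_{-k})-u_k(x).$$
The external regret of node $k$ and the total regret are
$$R_k^T=\max_{y\in X_k}\sum_{t=1}^Tg_k(y,x^t),\qquad R^T=\sum_kR_k^T .$$
A sequence of play has *no regret* if $\limsup_T R_k^T/T\le0$ for every $k$.

**Definition 2 (Coarse correlated equilibrium).** A distribution $\sigma$ over message profiles is a coarse correlated equilibrium (CCE) if $\mathbb E_{x\sim\sigma}\,g_k(y,x)\le0$ for all $k$ and all $y\in X_k$.

By compactness and continuity, every limit point of the empirical distributions of no-regret play is a CCE. Conversely, independent samples from a CCE almost surely form a no-regret sequence. Hence the average expected loss vanishes along all no-regret sequences if and only if every CCE has zero expected loss.

### B. Limits of Deterministic and Scalar Mechanisms

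In this subsection $M=1$, $A_k=[0,1]$ and $K\ge2$. Let $\mathcal T$ be the class of increasing valuations in $\mathcal V_{1/8}$. It is contained in $\mathcal V_\mu$ for every $\mu\le1/8$.

**Theorem 1.** *For every deterministic mechanism that is concave on $\mathcal T$, there are infinitely differentiable valuations in $\mathcal T$ for which some CCE has positive expected loss.*

*Proof.* See Appendix B. ∎

The reason is as follows. At an efficient equilibrium, every node must be able to buy or sell a little at the equilibrium price. Feasibility forces some combination of these moves to cancel out. When that combination occurs, a node with a sharply curved valuation does better by taking part than by keeping its message fixed. The negative regret earned in such rounds can pay for inefficient ones.

**Theorem 2.** *Consider a mechanism, possibly randomized, in which every $X_k$ is an interval. Assume one of the following.*

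*(a) The mechanism is concave on $\mathcal T$.*

*(b) It has a pure Nash equilibrium for all smooth valuations in $\mathcal T$. Moreover, each expected share is nondecreasing in the node's own message, and two distinct messages give the same expected share only if that share is $0$ or $1$.*

*Then, for some valuations in $\mathcal T$, a CCE supported on at most two profiles has positive expected loss. In case (b), compactness and continuity are not needed.*

*Proof.* See Appendix C. ∎

## V. Efficient Implementation via a Random Leader

Let $K\ge3$ and $\mu>0$. In each round, one node is drawn as the *leader* and receives exactly what it requested. Every other node is a *follower* and receives a share computed without its own message. A node's request is therefore never rationed in the only event in which it affects that node's share.

### A. Requests and Prices

Every node sends a request $q_k\in A_k$. In addition, nodes $1$, $2$ and $3$ send vectors $p$, $p'$ and $b$ in $[0,1]^M$, respectively. Node $1$ faces the price $P_1=p'$, and every other node faces $P_k=p$. The vector $b$ stands in for the request of node $1$ when that node quotes its price. The three nodes earn the bonuses
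$$\pi_1=p\cdot\Big(b+\sum_{j\ge2}q_j-\mathbf 1\Big),\qquad \pi_2=p'\cdot(q_1-b),\qquad \pi_3=b\cdot(p'-p),$$
and $\pi_k=0$ for $k>3$.

The nodes also send forecasts, from which the followers' shares are computed. Let $F_k$ be the squared forecast error of node $k$, specified below. For a weight $\gamma>0$, the payment is
$$\tau_k=\frac1K\big(P_k\cdot q_k-\pi_k+\gamma F_k\big).\tag{2}$$

> **Algorithm 1: One round of a random-leader mechanism**
> 1. Collect the requests, the vectors $p,p',b$, and the forecasts.
> 2. Draw a leader $i$ uniformly from $\{1,\dots,K\}$ and set $a_i=q_i$.
> 3. Serve the followers by the relay rule or by the checksum rule.
> 4. Charge the payments (2).

### B. Relay Rule

Indices are taken modulo $K$. Node $k$ sends a forecast $r_k\in A_{k+1}$ of its successor's request, and
$$F_k=\|r_k-q_{k+1}\|^2.$$
The followers are served in the order $i+1,i+2,\dots,i-1$. Follower $j$ receives the minimum of $r_{j-1}$ and what remains of the tasks.

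If all $A_k=[0,1]^M$, the *complete relay rule* instead gives the last follower everything that remains.

### C. Checksum Rule

It is not necessary to forecast every request. Under this rule, the nodes jointly send three pairs $(s^c,w^c)$ of vectors in $[0,1]^M$, for $c=1,2,3$. Each of the six vectors is assigned to one node, and no node takes part in two different pairs. The errors are
$$e^c=s^c-\sum_jq_j,\qquad f^c=w^c-\frac1K\sum_j j\,q_j .$$
The quantity $F_k$ is the sum of $\|e^c\|^2$ if node $k$ sends $s^c$ and $\|f^c\|^2$ if it sends $w^c$. It is zero if the node sends neither.

Follower $k$ receives the Euclidean projection onto $A_k$ of
$$\hat a_k=\min_c\big\{q_k+e^c-2\,|k\,e^c-Kf^c|\big\},\tag{3}$$
where $c$ ranges over the pairs in which $k$ takes no part. The term $q_k+e^c$ reconstructs the request of node $k$ from the other messages. The last term cuts the share when those messages are inconsistent.

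**Proposition 1.** *Under each of these rules, the allocation is continuous and feasible for all messages and all leaders, and no follower's share depends on its own message. The resulting mechanisms are concave on $\mathcal V_0$.*

*Proof.* See Appendix D. ∎

### D. Complexity

Table I lists the message sizes, the weight $\gamma$, and the constant $C$ used below. For $K\ge9$, the nine extra vectors of the checksum mechanism can be assigned to nine different nodes. Those nodes send two numbers per task, and all others send one, as in [1].

**Table I: Parameters of the mechanisms**

| Rule | Numbers per task, all nodes together | $\gamma$ | $C$ |
|---|---|---|---|
| Relay, complete relay | $2K+3$ | $\mu/4$ | $32K^2$ |
| Checksum | $K+9$ | $\mu/(24K)$ | $480K^5$ |

### E. Regret Analysis

Let $a^t$ be the allocation made in round $t$.

**Theorem 3.** *Let $K\ge3$, $\mu>0$ and $V_1,\dots,V_K\in\mathcal V_\mu$. Use the relay rule or the checksum rule with the parameters of Table I. For every sequence of messages and every sequence of leaders,*
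$$\sum_{t=1}^T\|a^t-a^*\|^2\le\frac C\mu R^T,\qquad \frac1T\sum_{t=1}^T\Delta(a^t)\le\sqrt{\frac{CKM\,R^T}{\mu T}} .\tag{4}$$
*In every CCE, the allocation equals $a^*$ almost surely and every node has nonnegative expected payoff. The payments have a nonnegative sum at every message profile.*

*Proof.* See Appendix E. ∎

Theorems 1–3 match for one task, $A_k=[0,1]$, $K\ge9$ and $0<\mu\le1/8$. A concave mechanism with a lottery and two numbers per node makes every CCE optimal on $\mathcal V_\mu$. No concave mechanism does so without the lottery, or with one number per node.

The next result treats valuations without curvature, and sharpens the rate for smooth ones.

**Theorem 4.** *Let $K\ge3$. The following hold for every sequence of messages and leaders.*

*(i) Let $V_k\in\mathcal V_0$ for all $k$, and let $\varepsilon>0$. Run the relay or checksum mechanism with parameter $\mu=\varepsilon$, and add $\frac{\varepsilon}{2K}\|q_k\|^2$ to $\tau_k$. Then*
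$$\frac1T\sum_{t=1}^T\Delta(a^t)\le\frac{\varepsilon M}2+\sqrt{\frac{CKM\,R^T}{\varepsilon T}} .$$

*(ii) Let $\mu>0$ and $A_k=[0,1]^M$. Suppose that every $V_k\in\mathcal V_\mu$ is increasing with a $\beta$-Lipschitz gradient, and that all $a^*_{k,m}$ are positive. Then the complete relay mechanism assigns every task in full in every round, and*
$$\sum_{t=1}^T\Delta(a^t)\le\frac{16K^2\beta}{\mu}R^T .$$

*Proof.* See Appendix F. ∎

The rewards (1) with $\kappa=0$ satisfy the assumptions of (ii), with $\beta=1/\rho_{\min}$ and $a^*_{k,m}=\rho_{k,m}/\sum_j\rho_{j,m}$.

**Corollary 1.** *Suppose that each node observes only its realized total payoff plus exogenous noise bounded by $1$, and runs the bandit algorithm of [24]. In the setting of Theorem 3,*
$$\mathbb E\sum_{t=1}^T\|a^t-a^*\|^2\le\mu^{-1}\,\mathrm{poly}(K,M,\log T)\sqrt T .$$
*In the setting of Theorem 4(ii), the same bound multiplied by $\beta$ holds for $\mathbb E\sum_t\Delta(a^t)$.*

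*Proof.* See Appendix G. ∎

**Remark 1.** These guarantees concern the allocations actually made in each round. The prices need not converge, and the nodes need not use the same algorithm.

## VI. Conclusion

We studied whether selfish no-regret learners can be led to the optimal task allocation by a fixed rule that is feasible in every round. Among continuous concave mechanisms with compact convex message sets, this is impossible with a deterministic rule or with scalar messages. For at least three nodes with known Lipschitz and strong concavity constants, a random leader and nine additional numbers per task make it possible.

Three questions remain open here. The first is whether exact efficiency is possible without a known lower bound on curvature. The second is the case of two nodes. The third is how small the loss of a deterministic mechanism can be for a given message dimension.

## VII. Appendix

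### A. Auxiliary Results

We use Brouwer's fixed point theorem and the following known results.

**Lemma 1 ([25]).** *A game with nonempty compact convex action sets in Euclidean spaces, whose payoffs are continuous and concave in each player's own action, has a pure Nash equilibrium.*

**Lemma 2 (Minimax [26]).** *A two-player zero-sum game with compact metric action sets and a continuous payoff has a saddle point in mixed strategies. If the sets are convex subsets of Euclidean spaces and the payoff is concave–convex, it has one in pure strategies.*

**Lemma 3 ([24, Theorem 1]).** *In each round, let a learner choose a point of a convex body in $\mathbb R^n$ while an adversary simultaneously chooses a convex loss with values in $[0,1]$. There is an algorithm that observes only the incurred losses and has regret $O(n^{9.5}\log^{7.5}(T)\sqrt T)$ with probability at least $1-1/T$.*

For the negative results, put $\alpha=1/K$ and
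$$U_\theta(a)=\theta(a-\alpha)-\tfrac1{16}(a-\alpha)^2,\qquad \theta\in[\tfrac14,\tfrac34].$$
Also put
$$W_0(a)=U_{1/2}(a)-\tfrac18|a-\alpha|=\min\{U_{3/8}(a),U_{5/8}(a)\}.$$
Thus $W_0=U_{5/8}$ on $[0,\alpha]$ and $W_0=U_{3/8}$ on $[\alpha,1]$.

All valuations in Appendices B and C belong to $\mathcal T$ after adding a constant, which affects neither incentives nor losses. When the valuations are $U_{\theta_1},\dots,U_{\theta_K}$, the equal split $(\alpha,\dots,\alpha)$ is optimal if and only if all $\theta_k$ coincide.

### B. Proof of Theorem 1

Suppose that every CCE has zero loss for all smooth valuations in $\mathcal T$. In particular, every pure Nash equilibrium for such valuations is optimal. Write $\Delta(x)$ for $\Delta(a(x))$.

For $\delta>0$, let $\psi_\delta$ be a smooth, even, convex, $1$-Lipschitz function that vanishes near $0$, with $\psi_\delta\to|\cdot|$ uniformly as $\delta\to0$. A mollification of $(|t|-\delta)_+$ has these properties. Let
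$$W_\delta(a)=U_{1/2}(a)-\tfrac18\psi_\delta(a-\alpha).$$
Let $\Gamma_\delta$ be the game in which every node has valuation $W_\delta$. Its optimum is the equal split.

**Step 1: a dual certificate.** We claim that for all $\delta,\epsilon>0$ there are weights $\lambda_k\ge0$ and a message profile $z$ such that, in $\Gamma_\delta$,
$$\sum_k\lambda_k\,g_k(z_k,x)\ge\Delta(x)-\epsilon\quad\text{for all }x.\tag{5}$$

For a distribution $\sigma$, let
$$r(\sigma)=\max\Big\{0,\ \max_k\max_{y\in X_k}\mathbb E_\sigma g_k(y,x)\Big\}.$$
This function is weakly continuous. It is positive on the weakly compact set $\{\sigma:\mathbb E_\sigma\Delta\ge\epsilon\}$, because that set contains no CCE. Hence there is $\Lambda>0$ with $\Lambda r(\sigma)\ge\mathbb E_\sigma\Delta-\epsilon$ for all $\sigma$.

Consider the zero-sum game in which the minimizer chooses $x$. The maximizer either chooses a pair $(k,y)$ with $y\in X_k$ and receives $\Lambda g_k(y,x)-\Delta(x)$, or abstains and receives $-\Delta(x)$. By Lemma 2, some mixed strategy of the maximizer guarantees $-\epsilon$.

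Let $\lambda_k$ be $\Lambda$ times the probability that this strategy selects $k$. Let $z_k$ be the conditional mean of $y$ given $k$, chosen arbitrarily if that probability is zero. Since $g_k$ is concave in $y$, Jensen's inequality gives (5).

**Step 2: the weights are bounded below.** Let $B=1+2\max_{k,x}|\tau_k(x)|$, so that $|g_k|\le B$. Fix $k$. By Lemma 1, there is a pure equilibrium $x$ of the game in which node $k$ has valuation $U_{3/4}$ and the others have $W_\delta$.

Its allocation is the unique optimum for these valuations. It therefore exhausts the task and treats the other nodes alike. Say node $k$ receives $\alpha+d$ and each other node receives $\alpha-d/(K-1)$. The welfare is concave in $d$, and for $d\ge0$ its derivative is at least
$$\Big(\frac34-\frac d8\Big)-\Big(\frac58+\frac d{8(K-1)}\Big)\ge\frac18-\frac d4 .$$
Since $1-\alpha\ge1/2$, the optimum has $d\ge1/2$.

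Now evaluate the same profile $x$ in $\Gamma_\delta$. Its loss is at least $d^2/16\ge1/64$. For $j\ne k$ we have $g_j(z_j,x)\le0$, because node $j$ plays a best response. Thus (5) gives $\lambda_kB\ge1/64-\epsilon$. For all $\delta>0$ and $\epsilon\le1/128$, we obtain
$$\lambda_k\ge\frac1{128B}\quad\text{for every }k.\tag{6}$$

**Step 3: the limit of the certificates.** Put $x=(y,z_{-k})$ in (5). All terms with $j\ne k$ vanish, so
$$u_k(y,z_{-k})-u_k(z)\le128B\epsilon .$$
For fixed $\delta$, every limit point of $z$ as $\epsilon\to0$ is therefore a pure equilibrium of $\Gamma_\delta$. By assumption, it yields the equal split.

Near such a profile, the payoffs under $W_\delta$ and $U_{1/2}$ coincide. A local maximum of a concave function is global. Hence the profile belongs to the set $N$ of pure equilibria of the game in which all nodes have valuation $U_{1/2}$.

The set $N$ is compact and does not depend on $\delta$. We can thus choose $\delta_n\to0$, $\epsilon_n\to0$ and corresponding certificates $(\lambda^n,z^n)$ such that $z^n\to\bar z\in N$. The allocation at $\bar z$ is the equal split.

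**Step 4: moves that cancel.** The message $\bar z_k$ is not a best response to $\bar z_{-k}$ under $U_{5/8}$. Otherwise $\bar z$ would be a suboptimal equilibrium when node $k$ has $U_{5/8}$ and the others have $U_{1/2}$. Choose a message $y_k^+$ that is strictly better under $U_{5/8}$. In the same way, choose $y_k^-$ that is strictly better under $U_{3/8}$.

For $h\in[-1,1]^K$, define
$$x_k(h)=\bar z_k+(h_k)_+(y_k^+-\bar z_k)+(-h_k)_+(y_k^--\bar z_k).$$
By continuity, there is $h_0\in(0,1]$ such that, for all $k$ and all $h\in[-h_0,h_0]^K$, the messages $y_k^\pm$ remain strictly better than $\bar z_k$ against $x_{-k}(h)$ under their respective valuations. Concavity then gives the following property.

> $(\ast)$ Against $x_{-k}(h)$, the message $x_k(h)$ is strictly better than $\bar z_k$ under $U_{5/8}$ if $h_k>0$, and under $U_{3/8}$ if $h_k<0$.

For $\eta>0$, map $h$ to the projection of $h+(\alpha+\eta)\mathbf 1-a(x(h))$ onto $[-h_0,h_0]^K$. By Brouwer's theorem, this map has a fixed point. At a fixed point,
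$$a_k>\alpha+\eta\ \Rightarrow\ h_k=-h_0,\qquad a_k<\alpha+\eta\ \Rightarrow\ h_k=h_0 .$$
By feasibility, some node has $a_k\le\alpha$, so some coordinate of $h$ equals $h_0$. Letting $\eta\to0$ along a subsequence gives a point $h\ne0$ such that $\bar x=x(h)$ satisfies
$$h_k>0\ \Rightarrow\ a_k(\bar x)\le\alpha,\qquad h_k<0\ \Rightarrow\ a_k(\bar x)\ge\alpha .$$

Let $S=\{k:h_k\ne0\}$, which is nonempty. If $h_k>0$, then $W_0$ and $U_{5/8}$ agree at the share $a_k(\bar x)$, while $W_0\le U_{5/8}$ everywhere. This is the step that needs a deterministic share. Writing the valuation as a superscript, $(\ast)$ gives
$$u_k^{W_0}(\bar x)=u_k^{U_{5/8}}(\bar x)>u_k^{U_{5/8}}(\bar z_k,\bar x_{-k})\ge u_k^{W_0}(\bar z_k,\bar x_{-k}).$$
If $h_k<0$, the same argument applies with $U_{3/8}$. Thus $g_k^{W_0}(\bar z_k,\bar x)<0$ for every $k\in S$.

**Step 5: the contradiction.** Let $x_k^n=\bar x_k$ for $k\in S$ and $x_k^n=z_k^n$ otherwise. Then $x^n\to\bar x$. Evaluate (5) for the certificate $(\lambda^n,z^n)$ at $x^n$.

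The terms with $k\notin S$ are exactly zero. For $k\in S$, uniform convergence of $W_{\delta_n}$ to $W_0$ gives
$$g_k^{W_{\delta_n}}(z_k^n,x^n)\to g_k^{W_0}(\bar z_k,\bar x)<0 .$$
By (6), the left side of (5) is eventually below a fixed negative number. The right side is at least $-\epsilon_n$, which tends to zero. This is a contradiction. ∎

### C. Proof of Theorem 2

We may assume that every pure equilibrium is optimal for all valuations in $\mathcal T$, since otherwise we are done. Let $x$ be a pure equilibrium when all nodes have $U_{3/8}$, and let $x'$ be one when all have $U_{5/8}$. Both yield the equal split almost surely.

If $x=x'$, this profile is also an equilibrium when node $1$ has $U_{5/8}$ and the others have $U_{3/8}$. The equal split is then suboptimal. Hence $x_k\ne x_k'$ for some node $k$.

Give every node $j\ne k$ the valuation $W_0$. It lies below both $U_{3/8}$ and $U_{5/8}$ and agrees with them at $\alpha$. These nodes therefore still play best responses at both $x$ and $x'$.

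Give node $k$ the valuation
$$Z_\eta(a)=U_{1/2}(a)-\tfrac14|a-\alpha-\eta|,$$
at first with $\eta=0$. Let $\ell(y)=-g_k(y,x)$ and $\ell'(y)=-g_k(y,x')$ be its losses from deviating to $y$. We have $Z_0\le U_\theta-\frac18|a-\alpha|$ for $\theta\in\{3/8,5/8\}$, with equality at $\alpha$. Consequently,
$$\ell(y)\ge\tfrac18\,\mathbb E_\omega|a_k(y,x_{-k},\omega)-\alpha|,\qquad \ell'(y)\ge\tfrac18\,\mathbb E_\omega|a_k(y,x'_{-k},\omega)-\alpha| .\tag{7}$$
We claim that $\inf_y[\ell(y)+\ell'(y)]>0$.

*Case (a).* Otherwise, by compactness, some $y$ has $\ell(y)=\ell'(y)=0$. It differs from $x_k$ or from $x_k'$. Suppose $y\ne x_k$; the other case is symmetric.

The function $\ell$ is convex and nonnegative, so it vanishes on the segment between $x_k$ and $y$. By (7), the share equals $\alpha$ almost surely on this segment, and so the payment is constant there. The payoff under $U_{5/8}$ is then constant on a nondegenerate subinterval. Being concave, it is maximal there. Thus $x$ is a suboptimal equilibrium when node $k$ has $U_{5/8}$ and the others have $U_{3/8}$, contrary to our assumption.

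*Case (b).* Let $y_0=(x_k+x_k')/2$. At $y_0$, the expected share differs from $\alpha$ against both $x_{-k}$ and $x'_{-k}$. Let $\zeta>0$ be the smaller of the two absolute differences. For every $y$, the point $y_0$ lies between $y$ and $x_k$ or between $y$ and $x_k'$. Monotonicity and (7) give $\ell(y)+\ell'(y)\ge\zeta/8$.

This proves the claim. Since $|Z_\eta-Z_0|\le\eta/4$, the uniform distribution on $\{x,x'\}$ is a CCE for all sufficiently small $\eta>0$. It yields the equal split. But $Z_\eta'(\alpha)=3/4$, whereas the left derivative of $W_0$ at $\alpha$ is $5/8$. Moving a little of the task to node $k$ increases the welfare, so the loss is positive. ∎

### D. Proof of Proposition 1

Continuity is immediate from the definitions.

*Relay rules.* No node receives more than what remains, and downward closedness gives $a_j\in A_j$. The share of follower $j$ depends only on $q_i,r_i,\dots,r_{j-1}$. None of these is sent by $j$.

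*Checksum rule.* We have
$$q_k+e^c=s^c-\sum_{j\ne k}q_j,\qquad k\,e^c-Kf^c=k\,s^c-Kw^c-\sum_{j\ne k}(k-j)\,q_j .$$
So (3) does not involve the message of node $k$.

The projection satisfies $a_k\le(\hat a_k)_+$. Indeed, $\min\{a_k,(\hat a_k)_+\}$ lies in $A_k$ and is at least as close to $\hat a_k$, so it equals $a_k$.

Fix a task, omit its index, and put $Q=\sum_jq_j$. Since $s^c\le1$, every follower satisfies
$$\hat a_k\le q_k+1-Q.\tag{8}$$
Moreover, at most one follower has $\hat a_k>q_k$. To see this, suppose that distinct followers $k$ and $l$ both do. Some pair $c$ involves neither of them. For that pair,
$$e^c>2|k\,e^c-Kf^c|\quad\text{and}\quad e^c>2|l\,e^c-Kf^c| .$$
Averaging and using the triangle inequality gives $e^c>|k-l|\,|e^c|$, which is impossible.

If $Q\le1$, at most one node exceeds its request, and by (8) it does so by at most $1-Q$. The total is then at most $1$.

If $Q>1$, then (8) gives $a_k\le(q_k-(Q-1))_+$ for every follower. Either all followers receive zero and the total is $q_i\le1$, or some follower receives at least $Q-1$ less than its request. In the second case no node exceeds its request, so the total is again at most $1$.

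*Concavity.* Under every rule, node $k$ leads with probability $1/K$, and its share as a follower does not depend on its message. Hence
$$Ku_k(x)=V_k(q_k)-P_k\cdot q_k+\pi_k-\gamma F_k+\phi_k(x_{-k})\tag{9}$$
for some function $\phi_k$. The price $P_k$ is sent by another node, $\pi_k$ is linear in $x_k$, and $F_k$ is a sum of squares of affine functions. Thus $u_k$ is concave in $x_k$. ∎

### E. Proof of Theorem 3

Write $H=\|q-a^*\|^2$ and $F=\sum_kF_k$.

**Step 1: supporting prices.** On $\prod_kA_k\times[0,1]^M$, define
$$\mathcal L(q,p)=\sum_kV_k(q_k)+p\cdot\Big(\mathbf 1-\sum_kq_k\Big).$$
Then
$$\min_p\mathcal L(q,p)=\sum_kV_k(q_k)-\Big\|\Big(\sum_kq_k-\mathbf 1\Big)_+\Big\|_1 .$$
The Lipschitz assumption implies
$$V_k(a)-V_k(a')\le\|a-a'\|_1\quad\text{whenever }a'\le a.\tag{10}$$
By downward closedness, removing the excess requests gives a feasible allocation. So (10) shows that $\min_p\mathcal L(q,p)\le\sum_kV_k(a_k^*)$ for every $q$.

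By Lemma 2, there is $p^*\in[0,1]^M$ such that $\mathcal L(q,p^*)\le\sum_kV_k(a_k^*)$ for all $q$. On the other hand, $\mathcal L(a^*,p)\ge\sum_kV_k(a_k^*)$ for all $p$. Thus $a^*$ maximizes $\mathcal L(\cdot,p^*)$, with value $\sum_kV_k(a_k^*)$. Strong concavity gives
$$\mathcal L(a^*,p)-\mathcal L(q,p^*)\ge\tfrac\mu2H\quad\text{for all }q,p.\tag{11}$$

**Step 2: fixed deviations.** Let $x^*$ be the message profile with $q=a^*$, $p=p'=p^*$, $b=a_1^*$, and all forecast errors zero. These forecasts lie in their permitted ranges because $a^*$ is feasible. Put
$$G(x)=\sum_kg_k(x_k^*,x).$$
By (9), the part of $KG(x)$ that does not come from forecasts is
$$\begin{aligned}&\sum_k\big[V_k(a_k^*)-V_k(q_k)\big]-p'\cdot(a_1^*-q_1)-p\cdot\sum_{k\ge2}(a_k^*-q_k)\\&\quad+(p^*-p)\cdot\Big(b+\sum_{k\ge2}q_k-\mathbf 1\Big)+(p^*-p')\cdot(q_1-b)+(a_1^*-b)\cdot(p'-p).\end{aligned}$$
The coefficient of $p'$ is zero, that of $p$ is $\mathbf 1-\sum_ka_k^*$, and that of $p^*$ is $\sum_kq_k-\mathbf 1$. The expression therefore equals $\mathcal L(a^*,p)-\mathcal L(q,p^*)$. By (11),
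$$KG(x)\ge\frac\mu2H+\gamma F-\gamma\sum_kF_k(x_k^*,x_{-k}).\tag{12}$$

**Step 3: the relay rule.** Here $\sum_kF_k(x_k^*,x_{-k})=H$. With $\gamma=\mu/4$, inequality (12) becomes
$$KG(x)\ge\tfrac\mu4(H+F).\tag{13}$$
Let $\tilde a_i=q_i$ for the leader and $\tilde a_j=r_{j-1}$ for the followers. Then $\|\tilde a-a^*\|^2\le2(H+F)$. For each task $m$,
$$\sum_j|a_{j,m}-\tilde a_{j,m}|=\Big(\sum_j\tilde a_{j,m}-1\Big)_+\le\sum_j|\tilde a_{j,m}-a^*_{j,m}| .\tag{14}$$
Hence $\|a-\tilde a\|\le\sqrt K\|\tilde a-a^*\|$, and
$$\|a-a^*\|^2\le(1+\sqrt K)^2\cdot2(H+F)\le8K(H+F)\le\frac{32K^2}\mu G(x).$$

**Step 4: the checksum rule.** When node $k$ switches to $x_k^*$, each error charged to it has the form $\sum_{j\ne k}\nu_j(a_j^*-q_j)$ with $0\le\nu_j\le1$. Its squared norm is at most $KH$. There are six errors in total. With $\gamma=\mu/(24K)$, inequality (12) gives
$$KG(x)\ge\frac\mu4H+\frac\mu{24K}F.\tag{15}$$

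In each coordinate, for the pair $c$ that attains the minimum in (3),
$$|\hat a_k-q_k|^2\le\big((2K+1)|e^c|+2K|f^c|\big)^2\le10K^2\big(|e^c|^2+|f^c|^2\big).$$
The second inequality uses Cauchy–Schwarz and $K\ge3$. Projection onto $A_k$ is nonexpansive and fixes $q_k$, so $\|a-q\|^2\le10K^3F$. Therefore
$$\|a-a^*\|^2\le2H+20K^3F\le\frac{480K^5}\mu G(x).$$

**Step 5: conclusions.** For both rules, all messages and all leaders, we have shown that
$$\|a-a^*\|^2\le\frac C\mu\,G(x).\tag{16}$$
Since $\sum_tG(x^t)\le R^T$, the first bound in (4) follows. The second follows from $\Delta(a)\le\sqrt{KM}\,\|a-a^*\|$ and the Cauchy–Schwarz inequality.

In a CCE we have $\mathbb E\,G\le0$. By (13) or (15), $H=F=0$ almost surely, and hence $a=a^*$ almost surely.

Against such a CCE, let node $k$ request $0$, set its vector among $p,p',b$ (if any) to $0$, and make its forecasts exact. This is a fixed message, because the other requests are almost surely constant. The node then pays nothing and still receives $a_k^*$ as a follower. Its payoff is $(1-1/K)V_k(a_k^*)$. This is nonnegative, since otherwise replacing $a_k^*$ by $0$ would increase the welfare. The equilibrium payoff is at least as large.

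Finally, summing (2) gives $K\sum_k\tau_k=p\cdot\mathbf 1+\gamma F\ge0$. ∎

### F. Proof of Theorem 4

(i) With the surcharge, (9) holds with $V_k(q_k)$ replaced by
$$\tilde V_k(q_k)=V_k(q_k)-\tfrac\varepsilon2\|q_k\|^2.$$
These functions are $\varepsilon$-strongly concave and satisfy (10), which is the only form of the Lipschitz assumption used to derive (16). Hence (16) holds with $\mu=\varepsilon$ and with $a^*$ replaced by the optimum $a^\varepsilon$ for the functions $\tilde V_k$.

Feasibility gives $\|a^*\|^2\le M$, so $\Delta(a^\varepsilon)\le\varepsilon M/2$. Thus
$$\Delta(a^t)\le\frac{\varepsilon M}2+\sqrt{KM}\,\|a^t-a^\varepsilon\| .$$
Averaging over $t$ and applying Cauchy–Schwarz proves the claim.

(ii) The valuations are increasing and strictly concave, so $\sum_ka_k^*=\mathbf 1$. Under the complete relay rule, the middle term of (14) becomes $|\sum_j\tilde a_{j,m}-1|$. The inequality in (14) remains valid because $\sum_ja^*_{j,m}=1$. Hence (16) holds with $C=32K^2$.

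Each $a_k^*$ lies in the interior of $[0,1]^M$ and maximizes $V_k(q_k)-p^*\cdot q_k$. Thus $\nabla V_k(a_k^*)=p^*$. Since $\sum_ka_k^t=\mathbf 1$, smoothness gives
$$\Delta(a^t)\le p^*\cdot\sum_k(a_k^*-a_k^t)+\frac\beta2\|a^t-a^*\|^2=\frac\beta2\|a^t-a^*\|^2 .\tag{17}$$
Summing over $t$ and using (16) completes the proof. ∎

### G. Proof of Corollary 1

Fix the other messages, the leader and the noise in round $t$. The observed payoff of node $k$ is then a concave function of its own message, because its share is either $q_k$ or a constant. This function takes values in a fixed interval of length $O(M)$, and the message has dimension at most $4M$.

After rescaling the payoffs, and working in the affine hull of $X_k$, Lemma 3 applies. It bounds the expected realized regret against the fixed message $x_k^*$ by $\mathrm{poly}(M,\log T)\sqrt T$. The event of probability $1/T$ on which the lemma fails contributes $O(M)$.

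The noise cancels in this regret, and the leader is drawn independently of the current messages. The same bound therefore holds for $\mathbb E\sum_tg_k(x_k^*,x^t)$. Summing over $k$ and applying (16) proves the first statement. The second follows from (17). ∎
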